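# Sharp Stability of the Relation between Quality-Diversity Evaluation and Distribution Fitting

Claude

*Autonomous unpublished manuscript*

## Abstract

Text generators are often compared by a quality score and a diversity score. Li et al. (2020) showed that if the real distribution is always Pareto-optimal for such a pair, then a linear combination of the scores is a divergence. We extend this theorem to pairs under which the real distribution can be outperformed by a margin $\varepsilon$. We prove that one fixed combination is still nonnegative up to an error, and we determine the order of this error. For $N$ possible texts with real probabilities at most $\theta$, it is $\varepsilon$ when $\theta\le 1/3$, it is $\varepsilon+\sqrt{\varepsilon/\ln N}$ when $1/3<\theta<1/2$, and it does not tend to zero when $\theta>1/2$. As $\theta\to0$, the constant in the linear bound tends to one. The upper bounds require no smoothness.

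## 1 Introduction

A text generator is trained to reproduce a distribution, but it is often judged by two other properties: whether its samples are plausible, and whether they vary. These judgements can be trusted only if they favor the distribution that training is meant to recover.

Li et al. (2020) made this requirement precise for a general class of metrics. They asked that no model outperform the real distribution in both quality and diversity. This forces an integral identity between the two metrics, and a weighted sum of them then gives a divergence.

That theorem concerns exact optimality. A small change to either metric generally destroys the identity, and the theorem then gives no guarantee. The same paper measures departures from optimality by a quality discrepancy, QDisc, and regards small values as evidence for a good metric pair. It does not establish what a small value implies. The difficulty is that each real distribution may be nearly optimal under its own weighting of the two scores, while an evaluator needs one weighting for all of them.

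In this paper we resolve this difficulty. We first define the defect of the best fixed weighting. We then bound it by the worst-case QDisc, with constants independent of the metrics and of the number of texts. Matching examples show that the rate changes twice, when a single text may have probability above $1/3$ and above $1/2$. Finally, we derive guarantees for ranking models and for conditional generation.

## 2 Related Work

Paired evaluation became common with BLEU and Self-BLEU (Zhu et al., 2018). The closest result to ours is Theorem 3 of Li et al. (2020), from which we take the form of the metrics and the notion of QDisc. More recent work also studies exact decompositions. Pynadath et al. (2026) and Franca and Tong (2026) relate generative perplexity and entropy to the KL divergence. Wang et al. (2026) split a Wasserstein distance into fidelity and diversity. We know of no earlier bound under approximate Pareto-optimality.

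The divergences in the exact theorem are Bregman divergences, familiar from proper scoring rules (Savage, 1971). Frongillo et al. (2022) characterize the proper divergences that can be estimated without bias from finite samples. These theories start from a single scalar loss, so they do not face an unknown weight that varies with the real distribution.

Our question is a stability problem in the spirit of Hyers and Ulam (1952). Two of our tools are classical. Rounding a basic solution of a linear program follows the Shapley–Folkman approach to duality gaps (Aubin and Ekeland, 1976; Udell and Boyd, 2016). Decomposition into vectors of minimal support goes back to Rockafellar (1969). Those duality-gap bounds concern one optimization problem, whereas we need one multiplier for a whole family of problems.

## 3 Definition of Approximate Compatibility

### 3.1 Quality and Diversity

Throughout, there are $N\ge4$ possible texts. The real distribution $P$ has positive coordinates, and the model $Q$ is any distribution. Quality and diversity are
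$$U(Q;P)=\sum_{i=1}^N Q_if(P_i),\qquad V(Q)=\sum_{i=1}^N g(Q_i).$$

We call $(f,g)$ *admissible* if $f:(0,1)\to\mathbb R$ is strictly increasing and $g:[0,1]\to\mathbb R$ is continuous and strictly concave. We call it *smooth* if, in addition, $f$ is $C^1$ and $g$ is $C^2$ on $(0,1)$. Log-likelihood with Shannon entropy is one example.

For $1/N<\theta\le1$, let $\mathcal P_\theta$ be the set of distributions with $0<P_i\le\theta$ for all $i$. Open-ended generation, where no single text is likely, corresponds to small $\theta$.

### 3.2 Discrepancy and Defect

The quality discrepancy and its worst case are
$$\mathrm{QDisc}(P)=\max_{Q:\,V(Q)\ge V(P)}\,[U(Q;P)-U(P;P)],\qquad E_\theta=\sup_{P\in\mathcal P_\theta}\mathrm{QDisc}(P).$$
Each weight $\lambda\ge0$ gives a candidate divergence
$$D_\lambda(P\|Q)=U(P;P)-U(Q;P)+\lambda\,[V(P)-V(Q)].$$

**Definition 1.** The *defect* of the pair on $\mathcal P_\theta$ is
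$$\Delta_\theta=\inf_{\lambda\ge0}\ \sup_{P\in\mathcal P_\theta}\ \sup_Q\ [-D_\lambda(P\|Q)].$$

The infimum is attained when it is finite (Lemma 1). Thus one weight satisfies $D_\lambda(P\|Q)\ge-\Delta_\theta$ for every $P\in\mathcal P_\theta$ and every model $Q$. Both $E_\theta$ and $\Delta_\theta$ are measured in units of quality, and neither changes when $g$ is multiplied by a positive constant. Clearly $E_\theta\le\Delta_\theta$.

## 4 Analysis of Approximate Compatibility

In this section we recall the exact theorem, give its quantitative extension, and show that the rates are optimal. Proofs are in the appendix.

### 4.1 The Exact Case

In our notation, the known result reads as follows.

**Theorem 1** (Li et al., 2020, Theorem 3). *A smooth admissible pair has $E_1=0$ if and only if $g(x)=g(0)+w\int_0^xf+bx$ for some $w<0$ and $b$. In that case $D_{-1/w}$ is a divergence, so $\Delta_1=0$.*

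The restriction $N\ge4$ is not stated there, but it is needed. For $N=3$, take $f(x)=x$ and $g(x)=-(x-\frac13)^4$. Then $V(Q)=-\frac12(\sum_iQ_i^2-\frac13)^2$ ranks models exactly as $-\sum_iQ_i^2$ does, so $E_1=0$ although the identity fails. None of our proofs uses Theorem 1.

### 4.2 Stability of the Relation

Our main result bounds the defect by the discrepancy.

**Theorem 2.** *Let $(f,g)$ be admissible.*

*(1) If $2/N\le\theta<1/4$, then*
$$E_\theta\le\Delta_\theta\le\frac{E_\theta}{1-4\theta}.$$

*(2) $\Delta_{1/3}\le16E_1$.*

*Suppose further that $0\le f\le1$ and $E_1\le\varepsilon$, where $0<\varepsilon\le1$.*

*(3) If $1/3<\theta<1/2$ and $\eta=1/2-\theta$, then*
$$\Delta_\theta\le\frac{112\,\varepsilon}{\eta}+34\sqrt{\frac{\varepsilon}{\eta\ln N}}.$$

*(4) For an absolute constant $C$,*
$$\Delta_{1/2}\le C\left(\varepsilon\ln\frac2\varepsilon+\sqrt{\frac{\varepsilon}{\ln N}}\right).$$

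Conclusions (1) and (2) allow unbounded $f$, such as the logarithm. By (1), if $N\ge200$ and no text has real probability above $1\%$, then defect and discrepancy differ by a factor of at most $25/24$. In this range the worst-case QDisc measures almost exactly how far the best linear combination is from being nonnegative.

### 4.3 Sharpness of the Rates

Let $\omega_{N,\theta}(\varepsilon)$ be the supremum of $\Delta_\theta$ over admissible pairs with $0\le f\le1$ and $E_1\le\varepsilon$. Write $\asymp_\theta$ for equality up to positive factors depending only on $\theta$.

**Theorem 3.** *For all $N\ge4$, $1/N<\theta\le1$ and $0<\varepsilon\le1$,*
$$\omega_{N,\theta}(\varepsilon)\asymp_\theta
\begin{cases}
\varepsilon, & \theta\le1/3,\\
\varepsilon+\sqrt{\varepsilon/\ln N}, & 1/3<\theta<1/2,\\
1, & \theta>1/2.
\end{cases}$$
*At $\theta=1/2$, the middle lower bound always holds, and it is sharp whenever $\varepsilon\ln^2(2/\varepsilon)\le1/\ln N$. All lower bounds hold within the smooth pairs.*

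In particular, Theorem 1 is unstable on the full simplex: arbitrarily small discrepancy can coexist with a defect bounded away from zero.

The thresholds have a simple interpretation. The identity in Theorem 1 places all points $(g'(x),f(x))$ on a line, and testing this takes three values of $x$. Three probabilities below $1/3$ fit in one distribution. Between $1/3$ and $1/2$ only two fit, so they must be compared through smaller probabilities. These offer about $\ln N$ scales to choose from. Above $1/2$, two probabilities can no longer occur together.

## 5 Consequences for Model Comparison

A small defect also makes the linear combination close to a true divergence. For $0\le f\le1$, define the Bregman divergence
$$B_f(P\|Q)=\sum_i\int_{P_i}^{Q_i}[f(t)-f(P_i)]\,dt.$$
It is nonnegative and vanishes only at $Q=P$.

**Corollary 1.** *Let $(f,g)$ be admissible with $0\le f\le1$. Let $\lambda$ attain $\Delta_\theta$, and put $\gamma=\Delta_\theta+2\sqrt{2\Delta_\theta}$. For $P,Q,Q'\in\mathcal P_\theta$:*

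*(1) $|D_\lambda(P\|Q)-B_f(P\|Q)|\le\gamma$.*

*(2) If $Q'$ has at least the quality and the diversity of $Q$, then $B_f(P\|Q')\le B_f(P\|Q)+\gamma$.*

*For $\theta\le1/3$ we have $\gamma=O(\sqrt{E_1})$ with an absolute constant. The exponent $1/2$ in (1) cannot be improved by any choice of $\lambda$.*

So a model that wins on both scores is also closer to the real distribution, up to an explicit tolerance.

## 6 Discussion

Li et al. (2020) leave conditional generation for future analysis. Our results cover the version in which diversity is averaged over conditions. Give finitely many conditions probabilities $\pi_c$ and real distributions $P^c\in\mathcal P_\theta$. Score a model by $\sum_c\pi_cU(Q^c;P^c)$ and $\sum_c\pi_cV(Q^c)$. Lemma 1 says that the supremum of QDisc over all such tasks is exactly $\Delta_\theta$. Theorems 2 and 3 therefore determine how well an unconditional guarantee transfers to conditional generation.

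Two limitations remain. At the single value $\theta=1/2$, our bounds differ by a factor of at most $O(\ln(2/\varepsilon))$ outside the range given in Theorem 3. Also, the metrics must have the form of Section 3.1, which corpus-level BLEU and Self-BLEU do not have in general.

## 7 Conclusion

Approximate Pareto-optimality of the real distribution yields one approximately valid linear combination of quality and diversity, provided no text has probability above $1/2$. The error is linear up to probability $1/3$, and it is asymptotically equal to the discrepancy for diffuse distributions. Both thresholds are exact.

# Appendix

## A Preliminaries

Write $\ell=\ln N$. Let $S_\theta$ be the set of points
$$(v,u)=\big(V(Q)-V(P),\ U(Q;P)-U(P;P)\big)$$
with $P\in\mathcal P_\theta$ and $Q$ arbitrary.

**Lemma 1.** *$\Delta_\theta=\sup\{u:(v,u)\in\operatorname{conv}S_\theta,\ v\ge0\}$. If this is finite, some $\lambda$ attains $\Delta_\theta$.*

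*Proof.* Call the supremum $M$. A bound on $u+\lambda v$ extends to the convex hull, so $M\le\Delta_\theta$.

Suppose $M<\infty$. A non-uniform $P$ and the uniform $Q$ give a point with $v>0$. Hence
$$\lambda=\inf\{(M-u)/v:(v,u)\in S_\theta,\ v>0\}$$
is finite and nonnegative, and $u+\lambda v\le M$ at all points of $S_\theta$ with $v\ge0$.

Let $(v',u')\in S_\theta$ have $v'<0$. Mix it with any $(v,u)\in S_\theta$ having $v>0$, so that the first coordinate vanishes. The definition of $M$ gives $u'-M\le-v'(M-u)/v$. Taking the infimum gives $u'+\lambda v'\le M$. ∎

We describe such mixtures coordinate by coordinate. A *move* is a pair $(p,q)\in(0,1)\times[0,1]$ with $p\ne q$. Its *slope* is
$$a=-\frac{g(q)-g(p)}{q-p}.$$
By concavity, if the interval covered by one move lies to the left of that covered by another, its slope is no larger.

A *plan* is a finite list of moves $(p_j,q_j)$ with weights $\nu_j\ge0$. Moves of weight zero are ignored. The *signed masses* are $m_j=\nu_j(q_j-p_j)$, and the *gain* is $G=\sum_jm_jf(p_j)$. The plan is *feasible* if
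$$\sum_jm_j=0,\qquad\sum_jm_ja_j\le0.\tag{1}$$

Consider a convex combination of pairs $(P^c,Q^c)$, with coefficients $\pi_c$, that has $v\ge0$. Give each move $(P_i^c,Q_i^c)$ weight $\pi_c$. The result is a feasible plan with gain $u$, with $p_j\le\theta$, and with
$$\sum\nu_j\le N,\quad\sum\nu_jp_j\le1,\quad\sum\nu_jq_j\le1,\quad\sum\nu_j(\theta-p_j)\le N\theta-1.\tag{2}$$
We call these *$\theta$-plans*. By Lemma 1, it suffices to bound their gains.

Finally, define
$$k(p)=\left\lceil\frac1{8(p+1/N)}\right\rceil,\qquad\Lambda=\sum_j\frac{\nu_j}{k(p_j)}.$$
We call $\Lambda$ the *load* of the plan. By (2), a $\theta$-plan has $\Lambda\le16$.

Call a move *heavy* if $p\ge1/4$ and *light* otherwise. Since $\lceil x\rceil<2x$ for $x>1$, and $N\ge4$,
$$k(p)\le N/4,\qquad k(p)p<1/4\ \text{ if }p<1/4,\qquad k(p)=1\ \text{ if }p\ge1/4.\tag{3}$$

## B Lemmas

The first lemma realizes a plan within one distribution, and the second splits plans into small ones. The third handles small plans that cannot be realized directly.

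### B.1 Lemma 2

**Lemma 2.** *Take a nonempty feasible plan and positive integers $k_j$ with $\sum k_j<N$ and $\sum k_jp_j<1$. Let $P$ have $k_j$ coordinates equal to $p_j$ for each $j$, with the remaining mass spread equally over the other coordinates. Then*
$$G\le\mathrm{QDisc}(P)\max_j\frac{\nu_j}{k_j}.$$

*Proof.* Let $t=\max_j\nu_j/k_j$. Obtain $Q$ by changing each coordinate assigned to move $j$ into
$$p_j+\frac{\nu_j}{tk_j}(q_j-p_j).$$
This value lies between $p_j$ and $q_j$, and $Q$ sums to one by (1). Concavity gives $V(Q)-V(P)\ge-t^{-1}\sum m_ja_j\ge0$. The increase in quality is $G/t$. ∎

In particular, by (3), a feasible plan with at most three moves satisfies
$$G\le E_1\Lambda\qquad\text{whenever }\sum_jk(p_j)p_j<1.\tag{4}$$

### B.2 Lemma 3

A *circuit* is a feasible plan with three moves, slopes $a_1<a_2<a_3$, and $\sum m_ja_j=0$. Its signed masses have the form $s(\mu_1,-\mu,\mu_3)$, where
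$$s=\pm1,\qquad\mu_1,\mu_3>0,\qquad\mu=\mu_1+\mu_3,\qquad\mu_1(a_2-a_1)=\mu_3(a_3-a_2).$$

**Lemma 3.** *The weight vector of a feasible plan is a finite sum of weight vectors of circuits and feasible two-move plans. Every feasible two-move plan with $p_1,p_2\le1/2$ has $G\le E_1\Lambda$.*

*Proof.* The nonnegative weight vectors satisfying (1) form a pointed polyhedral cone, which is generated by its extreme rays. An extreme ray has at most three positive coordinates, and the first constraint excludes having only one.

If it has three, both constraints are active and independent on its support. Independence excludes three equal slopes. Exactly two equal slopes would force the remaining mass to vanish. So the ray is a circuit.

For a two-move plan, the gain is zero if $p_1=p_2$. Otherwise (3) and (4) apply. ∎

Gain, load and absolute masses are additive under this decomposition.

### B.3 Lemma 4

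**Lemma 4.** *Suppose $0\le f\le1$, $E_1\le\varepsilon$ and $\varepsilon>0$. Take a circuit with $p_j\le1/2$ and $q_j\ge p_j/2$ for all $j$. If $0<\eta\le1/4$ and $p_2\le1/2-\eta$, then*
$$G\le2\varepsilon\Lambda+\frac{96\,\varepsilon\mu}{\eta}+34\,\mu\sqrt{\frac{\varepsilon}{\eta\ell}}.$$

*Proof.* If at most one move is heavy, (3) and (4) give $G\le\varepsilon\Lambda$. Assume at least two are heavy. Heavy moves lie in $[1/8,1]$. So the slope of any interval in $[0,1/8]$ is at most the slope of each heavy move, and hence at most $a_2$.

We replace the circuit by two plans, each using two original moves and one auxiliary move in $[0,1/8]$.

*Step 1: splitting the circuit.* For $b\le a_2$, put
$$\alpha(b)=\begin{cases}\mu_1\dfrac{a_2-a_1}{a_2-b},&b\le a_1,\\[2mm]\mu\dfrac{a_3-a_2}{a_3-b},&a_1<b\le a_2,\end{cases}\qquad\beta(b)=\min\{\mu_3,\ \mu-\alpha(b)\}.$$
Both formulas for $\alpha$ equal $\mu_1$ at $b=a_1$. Thus $\alpha$ is increasing, with values in $(0,\mu]$. In both ranges, $\alpha(b)(a_2-b)=\beta(b)(a_3-a_2)$.

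Define signed mass vectors, indexed by $0,1,2,3$:
$$X(b)=s\,(\alpha,\ 0,\ -\alpha-\beta,\ \beta),\qquad Y(b)=s\,(-\alpha,\ \mu_1,\ -(\mu-\alpha-\beta),\ \mu_3-\beta).$$
Their sum is $(0,m_1,m_2,m_3)$. Each is orthogonal to $(1,1,1,1)$ and to $(b,a_1,a_2,a_3)$. For $j=1,2,3$, their entries lie between $0$ and $m_j$.

Hence each defines a feasible plan, provided move $0$ has slope $b$ and the required direction. Its weights on the original moves are at most the original weights.

The plan $X$ uses original moves $2,3$. If $b\le a_1$, then $Y$ uses only original moves $1,2$. Otherwise it uses only $1,3$; in that case move $1$ is light whenever $b$ is the slope of an interval in $[0,1/8]$. For such $b$, (3) shows that the original moves used by either plan satisfy
$$\sum k(p_j)p_j\le(1/2-\eta)+1/2=1-\eta.\tag{5}$$

*Step 2: choosing the auxiliary move.* Let $J=\lceil\sqrt{\eta\ell/\varepsilon}\,\rceil$ and
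$$r_i=\frac\eta2N^{-1+i/(J+1)},\qquad0\le i\le J+1.$$
These points lie in $(0,1/8]$. Let $b_i$ be the slope on $[r_{i-1},r_i]$. The numbers $\alpha(b_1),\dots,\alpha(b_{J+1})$ increase within $(0,\mu]$. So some $1\le i\le J$ satisfies
$$0\le\alpha(b_{i+1})-\alpha(b_i)\le\mu/J.$$

Put $p_0=r_i$. The upward move $(p_0,r_{i+1})$ has slope $b_{i+1}$, and the downward move $(p_0,r_{i-1})$ has slope $b_i$. If $s=1$, use the plans $X(b_{i+1})$ and $Y(b_i)$. If $s=-1$, use $X(b_i)$ and $Y(b_{i+1})$. All directions are then correct.

For a common value of $b$, the gains of $X(b)$ and $Y(b)$ sum to $G$. The gain of $X(b)$ is
$$s\big[\alpha(b)(f(p_0)-f(p_2))+\beta(b)(f(p_3)-f(p_2))\big],$$
and $\beta$ changes by no more than $\alpha$ does. So the gains $G_X,G_Y$ of the chosen plans satisfy
$$G\le G_X+G_Y+2\mu/J.\tag{6}$$

*Step 3: realizing both plans.* Give the original moves multiplicities $k(p_j)$. Give the auxiliary move multiplicity
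$$k_0=\min\{\lfloor N/4\rfloor,\ \lfloor\eta/(2p_0)\rfloor\}\ge1.$$
Since $p_0\ge\eta/(2N)$, and $\lfloor x\rfloor\ge x/2$ for $x\ge1$, we have $\eta/16\le k_0p_0\le\eta/2$. Each plan uses at most $3N/4$ coordinates and, by (5), mass less than one. So Lemma 2 applies.

Using $1-e^{-x}\ge x/(1+x)$, either auxiliary move has length at least
$$p_0\big(1-e^{-\ell/(J+1)}\big)\ge\frac{p_0}{1+(J+1)/\ell}.$$
Its absolute mass is at most $\mu$. Its weight divided by $k_0$ is therefore at most
$$\frac{16\mu}\eta\left(1+\frac{J+1}\ell\right)\le\frac{16\mu}\eta\left(3+\sqrt{\frac\eta{\varepsilon\ell}}\right).$$
Consequently each of $G_X,G_Y$ is at most $\varepsilon\Lambda+48\varepsilon\mu/\eta+16\mu\sqrt{\varepsilon/(\eta\ell)}$. Substituting this and $1/J\le\sqrt{\varepsilon/(\eta\ell)}$ into (6) finishes the proof. ∎

## C Proof of Theorem 2

We treat the four conclusions in turn.

### C.1 Conclusion 1

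Fix the moves of a $\theta$-plan. Maximize the gain over nonnegative weights subject to (1) and
$$\sum\nu_jp_j\le1,\qquad\sum\nu_j(\theta-p_j)\le N\theta-1.$$
This region is a bounded polytope containing the original weights. An optimal vertex has at most four positive weights. If it has none, the maximum is zero.

Otherwise put $t=1-4\theta$, and let $k_j=\lceil t\nu_j\rceil$ for the positive weights. Since $N\theta-1\ge1$,
$$\sum k_jp_j<t+4\theta=1,\qquad\sum k_j(\theta-p_j)\le t(N\theta-1)+4\theta\le N\theta-1.$$
Together these say
$$0<1-\sum k_jp_j\le\theta\Big(N-\sum k_j\Big).$$
So Lemma 2 applies, and its distribution $P$ belongs to $\mathcal P_\theta$. Since $\nu_j/k_j\le1/t$, the gain is at most $E_\theta/t$.

### C.2 Conclusion 2

Decompose a $1/3$-plan by Lemma 3. A circuit whose starting points are all equal has zero gain. Every other circuit has
$$\sum k(p_j)p_j\le\sum\max\{p_j,1/4\}<1,$$
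so (4) applies. Summing over all parts gives $G\le E_1\Lambda\le16E_1$.

### C.3 Conclusion 3

Take a $\theta$-plan with gain $G$, and replace every $q_j$ by $(p_j+q_j)/2$. By concavity, the *halved plan* is feasible. It has gain $G/2$, still satisfies (2), and has
$$q_j\ge p_j/2,\qquad\Lambda\le16,\qquad\sum|m_j|\le1.$$

Decompose it by Lemma 3. A circuit has total absolute mass $2\mu$, so the values $\mu$ sum to at most $1/2$. Lemmas 3 and 4 give
$$\frac G2\le32\varepsilon+\frac{48\varepsilon}\eta+17\sqrt{\frac\varepsilon{\eta\ell}}.$$
The claim follows because $64\le16/\eta$.

### C.4 Conclusion 4

Start with a halved $1/2$-plan, of gain $G/2$. Put $K=\lceil\log_2(4/\varepsilon)\rceil$ and $c_k=1/2-2^{-k}$ for $1\le k\le K$. Cut every move at those of the $K$ points $c_2,\dots,c_K,1/2$ that lie in its interior.

Cutting $(p,q)$ at $r$ means replacing it by $(p,r)$ and $(r,q)$, each with the same weight $\nu$. This preserves feasibility, total absolute mass, and the conditions $p\le1/2$ and $q\ge p/2$. It changes the gain by $\nu(q-r)(f(r)-f(p))\ge0$.

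By (2), the moves with $\max\{p,q\}>1/4$ had total weight at most $8$ before cutting. Hence the new load is at most $16+8K$.

Every new move lies in $[1/2,1]$ or in one of the cells
$$I_k=[c_k,c_{k+1}]\quad(1\le k<K),\qquad I_K=[c_K,1/2].$$
The moves in $I_k$ have total absolute mass at most $8\cdot2^{-k}$. For $k\ge2$ this follows from the weight bound, and for $k=1$ from $\sum|m_j|\le1$.

Apply Lemma 3, and classify each circuit by the location of its middle move.

- The middle move cannot lie in $[1/2,1]$. It would go upward, so move $3$ would go downward and lie in $[0,1/2]$. This contradicts $a_3>a_2$.
- If it lies in $I_K$, use $G\le\mu$ for that circuit, which follows from $0\le f\le1$.
- If it lies in $I_k$ with $k<K$, use Lemma 4 with $\eta=2^{-k-1}$.

Summing, and including the two-move plans, gives
$$\frac G2\le2\varepsilon(16+8K)+8\cdot2^{-K}+\sum_{k=1}^{K-1}\left(1536\,\varepsilon+272\sqrt2\;2^{-k/2}\sqrt{\varepsilon/\ell}\right).$$
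Since $2^{-K}\le\varepsilon/4$, this is $O(K\varepsilon+\sqrt{\varepsilon/\ell})$. ∎

## D Proof of Theorem 3

The defect is nondecreasing in $\theta$. The upper bounds therefore follow from Theorem 2 and from $\Delta_\theta\le1$, obtained with $\lambda=0$. Monotonicity also gives the lower bound at $\theta=1/2$ from that at $\theta=2/5$. Three constructions remain.

### D.1 The Linear Lower Bound

Let $\rho=\frac12\min\{N\theta-1,1\}$. As $N$ is an integer exceeding $1/\theta$, the number $\rho$ is bounded below by a positive function of $\theta$.

Take $g(x)=-x^2$. Form $\lfloor N/3\rfloor$ triples of coordinates, and on each triple set
$$P=\tfrac1N(1-\rho,\ 1,\ 1+\rho),\qquad Q=\tfrac1N\Big(1-\tfrac\rho{\sqrt3},\ 1-\tfrac\rho{\sqrt3},\ 1+\tfrac{2\rho}{\sqrt3}\Big).$$
Set all other coordinates to $1/N$. Then $P\in\mathcal P_\theta$ and $V(Q)=V(P)$.

Choose smooth strictly increasing functions $f$, with values in $[0,\varepsilon]$, whose values at the three levels of $P$ approach $0,0,\varepsilon$. Each has $E_1\le\varepsilon$. Since $\Delta_\theta\ge\mathrm{QDisc}(P)$,
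$$\omega_{N,\theta}(\varepsilon)\ge\frac{\lfloor N/3\rfloor}N\Big(\frac2{\sqrt3}-1\Big)\rho\varepsilon\ge\frac{\rho\varepsilon}{40}.$$

### D.2 The Case $1/3<\theta<1/2$

In this subsection and the next, $g(x)=-\int_0^xa(t)\,dt$, where $a:[0,1]\to[0,1]$ is $C^1$ with positive derivative. Order the coordinates so that $P_1\ge P_2\ge\cdots$, and write
$$d_i=Q_i-P_i,\qquad A_i=a(P_i),\qquad R_i=\int_{P_i}^{Q_i}(a(t)-A_i)\,dt\ge0.$$
The condition $V(Q)\ge V(P)$ becomes
$$\sum d_iA_i\le-\sum R_i.\tag{7}$$

Put $h=(\theta-1/3)/12$. If $4\sqrt{\varepsilon\ell}>h$, then $\sqrt{\varepsilon/\ell}<4\varepsilon/h$, and D.1 suffices. Otherwise put $\sigma=\frac12\sqrt{\varepsilon/\ell}$, so that $8\sigma\ell\le h$.

Let $x_j=1/3+3jh$ for $j=1,2,3$. For small $\tau>0$, prescribe
$$a(x)=\frac{\ln(1+Nx)}{4\ell}\ \text{ on }[0,\tfrac13+h],\qquad a(x)=\frac{3+j}8+\tau(x-x_j)\ \text{ on }[x_j-h,x_j+h].$$
The intervals are disjoint, and the first piece is at most $1/4$. So the pieces extend to a function $a$ of the required kind. Take $f=(a+\sigma a^2)/2$.

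*The discrepancy is at most $\varepsilon$.* Assume (7). Since $\sum d_i=0$,
$$\sum d_iA_i^2=\sum d_i(A_i-A_1)(A_i-A_2)+(A_1+A_2)\sum d_iA_i\le\sum_{i\ge3}|d_i|.$$
Therefore
$$2\sum d_if(P_i)\le\sum_{i\ge3}(\sigma|d_i|-R_i).$$

For $i\ge3$ we have $P_i\le1/3$. Put $z_i=P_i+1/N<1$ and $t_i=8\sigma\ell z_i\le hz_i$. At points of $[0,1]$ within distance $t_i$ of $P_i$, the logarithmic formula applies and gives $a'\ge1/(8\ell z_i)=\sigma/t_i$. By monotonicity,
$$|a(t)-A_i|\ge\sigma\min\{1,|t-P_i|/t_i\}\qquad(0\le t\le1).$$
Integrating gives $\sigma|d_i|-R_i\le\sigma t_i/2$. Since $\sum z_i=2$, we obtain $E_1\le4\sigma^2\ell=\varepsilon$ for every small $\tau$.

*The defect is large.* Take one distribution with coordinates $x_1,x_2$ and another with coordinates $x_2,x_3$. In each, spread the remaining mass equally. Both belong to $\mathcal P_\theta$.

In each distribution, transfer mass $h$ from $x_2$ to the other large coordinate. The changes in diversity are $h/8-\tau h^2$ and $-h/8-\tau h^2$. Mix the two pairs so that these changes cancel. As $\tau\to0$, the mixing coefficients tend to $1/2$, and the gain tends to
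$$\frac h2\,[f(x_1)-2f(x_2)+f(x_3)]=\frac{h\sigma}{128}.$$
Lemma 1 gives $\omega_{N,\theta}(\varepsilon)\ge\frac h{256}\sqrt{\varepsilon/\ell}$. Together with D.1, this is the required bound.

### D.3 The Case $\theta>1/2$

Put $h=(\theta-1/2)/8$ and $x_j=1/2+3jh$ for $j=1,2$. For small $\tau\le\varepsilon/2$, choose $a$ with
$$a(1/2)=\tau,\qquad a(x)=j/3+\tau(x-x_j)\ \text{ on }[x_j-h,x_j+h].$$
Take $f=a^2$.

For every $P$ and $i\ge2$, we have $A_i\le\tau$. So (7) implies $d_1A_1\le\tau$, and hence $\sum d_iA_i^2\le\tau+\tau^2\le\varepsilon$. Thus $E_1\le\varepsilon$.

Consider two pairs $(P,Q)$ in which every distribution has its last $N-1$ coordinates equal. In the first pair, the first coordinate falls from $x_1$ to $x_1-h$. In the second, it rises from $x_2$ to $x_2+h$. As $\tau\to0$, the corresponding points of $S_\theta$ tend to
$$(h/3,\ -h/9)\qquad\text{and}\qquad(-2h/3,\ 4h/9).$$
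The mixture with $v=0$ has coefficients tending to $2/3$ and $1/3$, and gain tending to $2h/27$. By Lemma 1, $\omega_{N,\theta}(\varepsilon)\ge2h/27$ for every $\varepsilon>0$. ∎

## E Proof of Corollary 1

Let $W(Q)=\lambda V(Q)+\sum_i\int_0^{Q_i}f$. Then
$$B_f(P\|Q)-D_\lambda(P\|Q)=W(Q)-W(P).\tag{8}$$
Since $D_\lambda\ge-\Delta_\theta$ and $f$ is increasing,
$$W(Q)-W(P)\le\Delta_\theta+\sum_i(Q_i-P_i)(f(Q_i)-f(P_i)).$$

Apply this along $n$ equal steps of the segment from $P$ to $Q$, which stays in $\mathcal P_\theta$. The values of $f$ telescope, giving
$$W(Q)-W(P)\le n\Delta_\theta+2/n.$$
Take $n=\lceil\sqrt{2/\Delta_\theta}\,\rceil$, or let $n\to\infty$ if $\Delta_\theta=0$. The oscillation of $W$ on $\mathcal P_\theta$ is then at most $\gamma$, and (8) proves (1).

For (2), subtract (8) for $Q$ from (8) for $Q'$, and use $D_\lambda(P\|Q')\le D_\lambda(P\|Q)$. The bound $\gamma=O(\sqrt{E_1})$ follows from Theorem 2(2) and $E_1\le1$.

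For sharpness, fix $N$ and $\theta$. Take $f(x)=x$ and $g(x)=-x^2/2-\sigma x^3/3$, with $0<\sigma\le1$. Writing $d=Q-P$ and using $g''\le-1$,
$$-D_1(P\|Q)\le\sum_i(-\sigma P_i^2d_i-d_i^2/2)\le\sigma^2/2.$$
Thus $E_1\le\sigma^2/2$. For any $\lambda\ge0$,
$$W(Q)=\frac{1-\lambda}2\sum Q_i^2-\frac{\lambda\sigma}3\sum Q_i^3.$$

No nonzero combination of these two power sums is constant on $\mathcal P_\theta$. This is seen by moving from the uniform distribution in direction $(2,-1,-1,0,\dots,0)$. Their oscillation therefore defines a norm on the two coefficients. So for some $c=c(N,\theta)>0$, the oscillation of $W$ is at least
$$c\max\{|1-\lambda|,\lambda\sigma\}\ge c\sigma/2.$$
By (8), this is a lower bound on $\sup|D_\lambda-B_f|$. Letting $\sigma\to0$ excludes every exponent above $1/2$. ∎
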